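\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sp}{\operatorname{Sp}_{p,q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Subspace-preserving sparsification of matrices\\
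and coherent Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jhurani's sparsification method selects a pattern using two parameters $p$
and $q$, and then minimizes a pseudoinverse-weighted misfit while retaining
both null-spaces. It is known to preserve subspaces defined by
permutation-type symmetries, such as the Hermitian, Hamiltonian, and circulant
matrices. We give a more general sufficient condition, valid for all sizes and
ranks, and obtain necessary and sufficient conditions for two classes of
subspaces.

A real subspace of $\R^{n\times n}$, or a complex subspace of
$\C^{n\times n}$, that contains the identity and the all-ones matrix is
preserved if and only if it is a coherent Jordan algebra. Moreover, if it is
preserved on nonsingular inputs for a single pair $p>0$, $\frac12<q<1$, then it
is preserved on all inputs for all parameters. We also characterize the real
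symmetric subspaces containing the identity that are preserved for all
parameters, with signs and forced zeros allowed. There are preserved subspaces
of dimension three for which the symmetry argument gives no structure beyond
being real symmetric. Toeplitz and Hankel matrices of order at least three are
not preserved for any $p>0$, $\frac12<q<1$.
\end{abstract}

\begin{keyword}
Sparsification \sep Matrix structure \sep Jordan algebra \sep
Coherent configuration \sep Moore-Penrose pseudoinverse
\end{keyword}

\end{frontmatter}

\section{Introduction}

We determine, within two broad classes, exactly which matrix subspaces are
preserved by the sparsification method of Jhurani~\cite{J1}. Given a matrix
$A$, this method chooses a pattern from the large entries in each row and
column. It then computes the matrix $X$ on that pattern that annihilates the
null-spaces of $A$ and minimizes a misfit weighted towards the small singular
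values. No structural constraint is imposed on $X$.

The main theorem of~\cite{J1} says that $X$ nevertheless inherits the property
of being Hermitian, complex-symmetric, Hamiltonian, circulant,
centrosymmetric, or persymmetric, as well as the skew versions of these
properties. Each of these subspaces is fixed by a map that permutes entries,
changes their phases, and possibly conjugates them. The method commutes with
such maps, and the minimizer is unique. The companion paper~\cite{J2} treats a
faster approximation based on binning. It proves preservation of four of the
subspaces, and conjectures that binning with signs would preserve Hamiltonian,
skew-Hamiltonian, and skew-circulant matrices. We know of no later result on
the subspaces preserved by the method. Neither paper gives a necessary
condition, or a preserved subspace that is not explained by a symmetry or by
the constraints themselves.

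We have three objectives. The first is a sufficient condition that needs no
symmetry. The Hessian of the two-term misfit is a Jordan triple product, and
we show that the minimizer stays in every subspace that is closed under
$(A,Y)\mapsto AY^*A$ and compatible with the pattern. This covers rectangular
and rank-deficient matrices. It contains the theorem of~\cite{J1}, and it also
gives a short proof of the conjecture in~\cite{J2}.

The second objective, and our main contribution, is a converse. Let $\F$ be
$\R$ or $\C$, and consider an $\F$-linear subspace of $\F^{n\times n}$ that
contains the identity and the all-ones matrix. Theorem~\ref{thm:main} shows
that it is preserved if and only if it is closed under conjugate
transposition, the entry-wise product, and the Jordan product $AB+BA$. For the
necessity it is enough that the subspace be preserved on nonsingular inputs for
\emph{one} pair of parameters $p>0$, $\frac12<q<1$. Apart from the endpoint
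$\frac12$, this is the range of $q$ that~\cite{J1} describes as practical.

The third objective is to allow signs and forced zeros.
Theorem~\ref{thm:signed} and Remark~\ref{rem:isolated} characterize the real
symmetric subspaces containing the identity that are preserved for all
parameters. The theorem also covers Hermitian subspaces that contain the
identity and have no forced zeros. We do not classify arbitrary subspaces. The
examples at the end show that the characterization in Theorem~\ref{thm:main}
fails if either the identity or the all-ones matrix is left out.

Several ingredients come from other work. The subspaces that appear in
Theorem~\ref{thm:main} are the \emph{coherent Jordan algebras} studied by
Muzychuk, Reichard, and Klin~\cite{MRK}, following Shah and Cameron. Replacing
group averaging by projection onto a Jordan subalgebra is the idea of Permenter
and Parrilo~\cite{PP} for semidefinite programs; see also~\cite{BdK}. Our
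sufficiency proof adapts it. Expansion at the identity is the usual way of
showing that a space closed under inversion is a Jordan
algebra~\cite{Jensen,BES,DV}. That result does not apply here, because the
method never returns an inverse and we cannot prescribe its pattern. We have to
recover the Jordan product, one group of entries at a time, from the patterns
that the method happens to select.

The paper is arranged as follows. Section~\ref{sec:problem} recalls the
method. Sections~\ref{sec:suff} and~\ref{sec:nec} derive sufficient and
necessary conditions, respectively. Section~\ref{sec:class} combines them into
the two classification theorems, and Section~\ref{sec:examples} gives examples.

\section{The sparsification problem}
\label{sec:problem}

\subsection{Notation}

We regard $\C^{m\times n}$ as a real inner product space with
$\ip{Y}{Y'}=\re\operatorname{trace}(Y^*Y')$. Subspaces are real-linear unless
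stated otherwise. The identity is $I$ and the all-ones matrix is $E$. We write
$Y\circ Y'$ for the entry-wise product and, for square matrices,
\[
Y\bullet Y':=YY'+Y'Y .
\]
A \emph{pattern} is a set $Z$ of positions, and $P_ZY$ is $Y$ with all entries
outside $Z$ set to zero. The set of diagonal positions is $\Delta$. A complex
permutation matrix has exactly one non-zero entry in each row and column, and
that entry has modulus one.

\begin{definition}
The \emph{support} $\Omega$ of a subspace $\cS$ is the union of the supports of
its members. We say that $\cS$ is \emph{dense} if $\Omega$ contains every
position. A pattern $Z$ \emph{splits} $\cS$ if $P_Z\cS\subseteq\cS$. The
minimal non-empty splitting subsets of $\Omega$ are the \emph{cells} of $\cS$.
\end{definition}

Splitting patterns are closed under intersection and complement. So the cells
partition $\Omega$, a splitting pattern either contains a given cell or misses
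it, and $\cS$ is the direct sum of the spaces $P_R\cS$ over its cells $R$.

\subsection{The misfit and its minimizer}

For $A\in\C^{m\times n}$ and a pattern $Z$, let $X(A,Z)$ minimize
\[
J(X;A)=\tfrac12\|(X-A)A^\dagger\|_F^2+\tfrac12\|A^\dagger(X-A)\|_F^2
\]
subject to $X=P_ZX$, $\cN(A)\subseteq\cN(X)$, and
$\cN(A^*)\subseteq\cN(X^*)$. For a real function $\phi$ on $[0,\infty)$ define
the self-adjoint operator
\[
\cL_\phi Y:=\phi(AA^*)\,Y+Y\phi(A^*A).
\]
Let $h(s)=1/s$ for $s>0$ and $h(0)=0$. Let $g(s)=0$ for $s>0$ and $g(0)=1$.
Then $\cL_h$ and $\cL_g$ are positive semi-definite,
\begin{equation}\label{eq:J}
J(X;A)=\tfrac12\ip{X-A}{\cL_h(X-A)},
\end{equation}
and the two null-space constraints together are equivalent to
$\ip{X}{\cL_gX}=0$. Since $\cL_g+\cL_h$ is positive definite, the minimizer
exists and is unique, as in~\cite[Theorem 2.6]{J1}.

For square nonsingular $A$ we write $H_A$ for $\cL_h$, and $A^{-*}$ for
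$(A^*)^{-1}$. The minimizer $X=P_ZX$ is then determined by
\begin{equation}\label{eq:normal}
P_ZH_A(X-A)=0,\qquad H_AY=Y(A^*A)^{-1}+(AA^*)^{-1}Y,
\end{equation}
and $H_AA=2A^{-*}$.

\subsection{The $L_p$ norm based sparsity pattern}

Let $p\in[0,\infty]$ and $q\in[0,1]$. As in~\cite{J1}, $\|x\|_p$ is the usual
norm for $p\ge1$, is $\sum|x_k|^p$ for $0<p<1$, and counts the non-zero entries
for $p=0$. Let $x^{(j)}$ be the vector $x$ with all entries of modulus greater
than $|x_j|$ set to zero. Given $N\ge1$, the vector $x$ \emph{drops} its entry
$j$ if $x_j=0$, or if
\[
\|x^{(j)}\|_p\le(1-q)\|x\|_p
\quad\text{and}\quad
\#\{k:|x_k|>|x_j|\}\ge N .
\]
Otherwise it \emph{keeps} the entry. This is the rule
of~\cite[Section 3]{J1}, with tied entries kept together as proposed there.

For $A$ of rank $r$, use $N=\min(n,n-r+1)$ for rows and $N=\min(m,m-r+1)$ for
columns. The pattern $\cZ(A)$ consists of the positions kept by their row or by
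their column. The output of the method is
\[
\Sp(A):=X(A,\cZ(A)).
\]
We say that $\cS$ is \emph{preserved at} $(p,q)$ if $\Sp(\cS)\subseteq\cS$. We
say that it is \emph{preserved} if this holds for all $p$ and $q$.

For square matrices, rows and columns use the same $N$. For nonsingular
matrices, $N=1$.

\begin{lemma}\label{lem:pattern}
Let $p\in(0,\infty]$, $q\in(\frac12,1)$, and $N=1$. There are constants
$\delta,\gamma\in(0,1)$ such that every non-zero $x\in\C^n$ has the following
properties.
\begin{enumerate}[{P}-1]
\item Entries of largest modulus are kept.
\item Entries with $|x_j|\le\delta\|x\|_\infty$ are dropped.
\item If $|x_j|\ge\gamma\|x\|_\infty$ and at most one entry has larger modulus,
then $x_j$ is kept.
\end{enumerate}
\end{lemma}
\begin{proof}
P-1 holds because $N=1$. For $p=\infty$ take $\delta=1-q<\gamma<1$. For finite
$p$ let $\theta=(1-q)^{\max(1,p)}<\frac12$ and
$s=\sum_{|x_k|\le|x_j|}|x_k|^p$. The norm condition reads
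$s\le\theta\sum_k|x_k|^p$, so P-2 holds if $n\delta^p\le\theta$. If exactly one
entry is larger than $x_j$, the condition becomes
$s\le\frac{\theta}{1-\theta}\|x\|_\infty^p$. Hence P-3 holds if
$\frac{\theta}{1-\theta}<\gamma^p<1$.
\end{proof}

\section{Sufficient conditions for preserving a subspace}
\label{sec:suff}

\subsection{Invariance of the minimization problem}

\begin{lemma}\label{lem:invariance}
Let $\cS\subseteq\C^{m\times n}$ be a subspace, $A\in\cS$, and $Z$ a pattern.
Suppose that
\begin{equation}\label{eq:powers}
P_Z\bigl((AA^*)^kY+Y(A^*A)^k\bigr)\in\cS
\qquad\text{for all } Y\in\cS,\ k\ge0 .
\end{equation}
Then $X(A,Z)\in\cS$. Moreover, the orthogonal projector onto the feasible set
maps $P_Z\cS$ into $\cS$.
\end{lemma}
\begin{proof}
The case $k=0$ says that $Z$ splits $\cS$. Any $\phi$ agrees with a real
polynomial on the eigenvalues of $AA^*$ and $A^*A$, so
$P_Z\cL_\phi\cS\subseteq P_Z\cS$. Let $V$ be the range of $P_Z$, and let
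$\cT_\phi$ be the restriction of $P_Z\cL_\phi$ to $V$. This operator is
self-adjoint and leaves $P_Z\cS$ invariant. It therefore commutes with the
orthogonal projector $\Pi$ of $V$ onto $P_Z\cS$.

As $\cT_g$ is positive semi-definite, the feasible set is $\ker\cT_g$. The
orthogonal projector onto this kernel is a polynomial in $\cT_g$, which proves
the last claim.

If $X$ is feasible, so is $\Pi X$. On $V$, Equation~\eqref{eq:J} reads
$J(X;A)=\frac12\ip{X}{\cT_hX}-\ip{X}{P_Z\cL_hA}+\text{const}$, and
$P_Z\cL_hA\in P_Z\cS$. With $X'=X-\Pi X$ we get
\[
J(X;A)=J(\Pi X;A)+\tfrac12\ip{X'}{\cT_hX'}\ge J(\Pi X;A).
\]
By uniqueness, the minimizer satisfies $X=\Pi X$.
\end{proof}

\begin{definition}
A subspace $\cS\subseteq\C^{m\times n}$ is a \emph{Jordan triple system} if
$AY^*A\in\cS$ for all $A,Y\in\cS$.
\end{definition}

\begin{theorem}\label{thm:triple}
Let $\cS$ be a Jordan triple system and let $Z$ split $\cS$. Then
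\eqref{eq:powers} holds, and $X(A,Z)\in\cS$, for every $A\in\cS$ of any rank.
\end{theorem}
\begin{proof}
Polarization gives $BA^*Y+YA^*B\in\cS$ for $A,B,Y\in\cS$. The matrices $A_1=A$
and $A_{k+1}=AA_k^*A=A(A^*A)^k$ belong to $\cS$. For $k\ge1$, the choice
$B=A_k$ gives $(AA^*)^kY+Y(A^*A)^k\in\cS$. Now apply $P_Z$ and
Lemma~\ref{lem:invariance}.
\end{proof}

\begin{remark}\label{rem:source}
The subspaces in~\cite[Section 5]{J1} are fixed spaces of maps
\begin{equation}\label{eq:f}
f(Y)=\alpha\,Q_1Y^{op}Q_2 ,
\end{equation}
where $|\alpha|=1$, $Q_1$ and $Q_2$ are complex permutation matrices, and
$Y^{op}$ is $Y$, $Y^T$, or $Y^*$. Since $f(AY^*A)=f(A)f(Y)^*f(A)$, such a space
is a Jordan triple system. If $f(A)=A$, then $\cZ(A)$ is invariant under the
permutation of positions induced by $f$, and so it splits the fixed space.
Thus Theorem~\ref{thm:triple} contains the main theorem of~\cite{J1}. Applied
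to $\R^{m\times n}$, it also confirms that real inputs have real outputs.
\end{remark}

\subsection{Invariance of the sparsity pattern}

In the absence of a symmetry, we use a counting condition to show that the
selected pattern splits the subspace.

\begin{lemma}\label{lem:count}
Let the support of $\cS\subseteq\C^{n\times n}$ be partitioned into splitting
patterns $R_1,\dots,R_d$, on each of which every member of $\cS$ has constant
modulus. Let $r_i,c_j\in\mathbb{Z}^d$ list how many positions of row $i$ and of
column $j$ lie in each $R_s$. Suppose that, for each $s$, the unordered pair
$\{r_i,c_j\}$ is the same for all $(i,j)\in R_s$. Then $\cZ(A)$ splits $\cS$ for
all $A\in\cS$ and all $p,q$.
\end{lemma}
\begin{proof}
Rows and columns use the same $N$. Whether $(i,j)\in\cZ(A)$ therefore depends
only on $|A_{ij}|$ and on the unordered pair formed by the multisets of moduli
in row $i$ and column $j$. These data are constant on each $R_s$. Positions
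outside the support are dropped, so $\cZ(A)$ is a union of some of the $R_s$.
\end{proof}

\subsection{Binning with signs}

The approximation in~\cite{J2} has two steps. First, $J$ is minimized over
matrices $Y$ supported on $\cZ(A)$ whose real and imaginary parts are constant
on certain bins. Second, $Y$ is projected orthogonally onto the feasible set of
the exact problem. The modification proposed in~\cite[Section 5]{J2} can be
realized as follows. On $\cZ(A)$ we require
$\re Y_{ij}=\operatorname{sign}(\re A_{ij})\,y_b$, where the bin $b$ is a
function of $|\re A_{ij}|$ and the $y_b$ are real unknowns. We treat the
imaginary parts in the same way, with separate unknowns.

\begin{corollary}\label{cor:binning}
With these constraints, both steps preserve the fixed space of every map
\eqref{eq:f} in which $\alpha$, $Q_1$, and $Q_2$ are real. This includes the
Hamiltonian, skew-Hamiltonian, and skew-circulant matrices, and the other
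structures listed in~\cite{J1}.
\end{corollary}
\begin{proof}
The fixed space is defined by relations $Y_e=\pm Y_{e'}$ or
$Y_e=\pm\overline{Y_{e'}}$ between positions $e,e'$. If $A$ satisfies them,
then related positions are kept or dropped together and share their bins. So
every $Y$ allowed in the first step satisfies them too. The second step is
covered by Remark~\ref{rem:source}, Theorem~\ref{thm:triple}, and the last claim
of Lemma~\ref{lem:invariance}.
\end{proof}

\section{Necessary conditions for preserving a subspace}
\label{sec:nec}

In this section we fix $p\in(0,\infty]$ and $q\in(\frac12,1)$. We assume that
$\cS\subseteq\C^{n\times n}$ is a subspace with $I\in\cS$, and that
\begin{equation}\label{eq:weak}
\Sp(A)\in\cS\quad\text{for every nonsingular } A\in\cS .
\end{equation}

\subsection{Generic inputs}

The first step separates the choice of pattern from the minimization. A pattern
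that the method selects at one generic input must work at all nonsingular
inputs, including those at which it is not selected.

\begin{definition}
A pattern $Z$ is \emph{admissible} if $X(A,Z)\in\cS$ for every nonsingular
$A\in\cS$.
\end{definition}

\begin{lemma}\label{lem:generic}
Arbitrarily close to any $A_0\in\cS$ there is a nonsingular $A\in\cS$ for which
$\cZ(A)$ is admissible.
\end{lemma}
\begin{proof}
Fix $Z$ and apply Cramer's rule to the positive definite system
\eqref{eq:normal}. On nonsingular matrices, the condition $X(A,Z)\in\cS$ is then
equivalent to the vanishing of finitely many real polynomials in the
coordinates of $A\in\cS$. If $Z$ is not admissible, one of them is a non-zero
polynomial. Multiply together one such polynomial for each inadmissible $Z$,
and also $|\det A|^2$, which is non-zero at $I$. The product is a non-zero
polynomial, so it is non-zero at some $A$ arbitrarily close to $A_0$. This $A$
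is nonsingular, and $X(A,Z)\notin\cS$ for every inadmissible $Z$. By
\eqref{eq:weak}, $\cZ(A)$ is admissible.
\end{proof}

Below, to \emph{perturb} $A_0$ means to take such an $A$, sufficiently close to
$A_0$, and to put $Z=\cZ(A)$.

\subsection{Expansion at the identity}

\begin{lemma}\label{lem:expand}
Let $Z$ be admissible and $B\in\cS$.
\begin{enumerate}[(a)]
\item If $\Delta\subseteq Z$, then $P_ZB$ and
$P_Z\bigl((B+B^*)\bullet(B-P_ZB)\bigr)$ lie in $\cS$. In particular, $Z$
splits $\cS$.
\item If $\Delta\cap Z=\emptyset$, then $P_ZB^*$ and
$P_Z\bigl(2(B^*)^2-(B+B^*)\bullet P_ZB^*\bigr)$ lie in $\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small real $t$ put $A=I+tB$ and write $X(A,Z)=X_0+tX_1+t^2X_2+\cdots$. All
the coefficients lie in $\cS$ and are supported on $Z$. With $G=B+B^*$ we have
\[
H_AY=2Y-t\,G\bullet Y+O(t^2),\qquad
H_AA=2\bigl(I-tB^*+t^2(B^*)^2\bigr)+O(t^3).
\]
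We compare powers of $t$ in \eqref{eq:normal}. In case (a), $X_0=I$,
$X_1=P_ZB$, and $2X_2=P_Z(G\bullet(X_1-B))$. In case (b), $X_0=0$,
$X_1=-P_ZB^*$, and $2X_2=P_Z(2(B^*)^2+G\bullet X_1)$.
\end{proof}

Perturbing $I$ gives $Z=\Delta$, by P-1 and P-2. Hence $\Delta$ is admissible
and splits $\cS$, and every cell is either diagonal or off-diagonal.

\subsection{The structure of the cells}

For the rest of the section we assume that $n\ge2$ and that one of the
following holds.
\begin{itemize}
\item[(L)] $\cS$ is an $\F$-linear subspace of $\F^{n\times n}$ containing $E$,
where $\F$ is $\R$ or $\C$.
\item[(H)] $\cS$ consists of Hermitian matrices, every row contains an
off-diagonal position of $\Omega$, and $p=\infty$. In this case we put $\F=\R$.
\end{itemize}

\begin{lemma}\label{lem:cells}
The following statements hold.
\begin{enumerate}[(i)]
\item If $R$ is an off-diagonal cell, then $\Delta\cup R$ is admissible and
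every member of $\cS$ has constant modulus on $R$. In case {\rm(L)},
$P_R\cS=\F\,P_RE$.
\item If $R$ is a diagonal cell, then $P_R\cS=\F\,P_RI$.
\item Each off-diagonal cell lies in an admissible pattern disjoint from
$\Delta$.
\item If $D,Y\in\cS$ and $D$ is diagonal, then $D\bullet Y\in\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $0\ne W\in P_R\cS$, scaled so that its largest modulus lies in
$(\gamma,1)$, and perturb $I+W$. The diagonal is kept by P-1, and a largest
off-diagonal entry is kept by P-3. Off-diagonal positions outside $\supp W$ are
dropped by P-2. Thus
\[
\emptyset\ne Z\setminus\Delta\subseteq\supp W\subseteq R .
\]
By Lemma~\ref{lem:expand}(a), $Z\setminus\Delta$ splits $\cS$, so both
inclusions are equalities. Hence $\Delta\cup R$ is admissible, and evaluation at
any one position of $R$ is injective on $P_R\cS$. In case (L) this gives
$P_R\cS=\F\,P_RE$.

In case (H), suppose that $W$ has two different moduli on $R$. Rescale it so
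that its smallest modulus on $R$ is below $1-q$ and its largest lies in
$(1-q,1)$. Since $p=\infty$, perturbing $I+W$ gives an admissible
$Z\supseteq\Delta$ that contains some but not all of $R$. This is impossible,
because $Z$ splits $\cS$.

(ii) By (i) there is $W_0\in\cS$ with support $\Omega\setminus\Delta$. It has a
non-zero entry in every row and column. Take $0\ne D\in P_R\cS$, fix a small
$\epsilon>0$, and perturb $D+\epsilon W_0$. By P-1 and P-2,
$Z\cap\Delta=\supp D$.

For a nonsingular diagonal $D'\in\cS$, the misfit is a positively weighted sum
of the terms $|X_{ij}-D'_{ij}|^2$. So $P_ZD'=X(D',Z)\in\cS$. Such matrices $D'$
span $P_\Delta\cS$, since $I\in\cS$. Therefore $\supp D$ splits $\cS$, and it
equals $R$. Evaluation at one position is again injective on $P_R\cS$, and it
takes values in $\F$. This proves (ii).

(iii) Take $0\ne W\in P_R\cS$ and perturb $W+\epsilon W_0$, with $\epsilon>0$
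small. By (i), the entries of the perturbed matrix on $R$ all have the same
modulus. They are its largest entries, so they are kept. The diagonal is dropped
by P-2.

(iv) Let $R$ be an off-diagonal cell, and let $W\in P_R\cS$ have modulus in
$(\gamma,1)$ on $R$. Let $C$ be a diagonal cell, take $\tau>1/\delta$, and
perturb
\[
P_CI+\tau(I-P_CI)+W .
\]
The diagonal is kept, so $Z$ splits $\cS$. Consider $(i,j)\in R$. If
$(i,i)\in C$, then row $i$ keeps this entry by P-3, because the entries on $R$
are tied and only the diagonal entry is larger. If $(j,j)\in C$, then column $j$
keeps it for the same reason. Otherwise it is dropped by P-2.

So whether $C$ meets $\{(i,i),(j,j)\}$ does not depend on $(i,j)\in R$. As this
holds for all $C$, the unordered pair of cells containing $(i,i)$ and $(j,j)$ is
constant on $R$. By (ii), $D_{ii}+D_{jj}$ is then a constant in $\F$ on $R$.
Thus $D\bullet W\in\F\,W\subseteq\cS$. The case of diagonal $Y$ follows from
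(ii).
\end{proof}

\subsection{Closure under the Jordan product}

\begin{lemma}\label{lem:jordan}
If $\cS$ is dense, then it is closed under $Y\mapsto Y^*$ and under $\bullet$.
\end{lemma}
\begin{proof}
Let $B\in\cS$. Lemmas~\ref{lem:cells}(iii) and~\ref{lem:expand}(b) give
$P_RB^*\in\cS$ for each off-diagonal cell $R$, and Lemma~\ref{lem:cells}(ii)
gives $P_\Delta B^*\in\cS$. The cells cover all positions, so $B^*\in\cS$. It
follows that the transpose $R^T$ of a cell is a cell. By
Lemma~\ref{lem:expand}(b), it also follows that admissible patterns disjoint
from $\Delta$ split $\cS$.

Fix an off-diagonal cell $R$ and write $Y\equiv0$ to mean $P_RY\in\cS$. Choose
an admissible $Z\supseteq R$ disjoint from $\Delta$. Apply
Lemma~\ref{lem:expand}(a) to $\Delta\cup R$, and
Lemma~\ref{lem:expand}(b) to $Z$ with $B^*$ in place of $B$. For every
$B\in\cS$ with zero diagonal we obtain
\begin{align}
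(B+B^*)\bullet(B-P_RB)&\equiv0,\label{eq:alpha}\\
2B^2-(B+B^*)\bullet P_ZB&\equiv0.\label{eq:beta}
\end{align}
Taking $B=W\in P_R\cS$ in \eqref{eq:beta} gives
\begin{equation}\label{eq:ww}
W\bullet W^*\equiv0 .
\end{equation}
We will use the fact that if a polynomial in real variables satisfies
$\equiv0$ at all values, then so does each coefficient.

\emph{Hermitian matrices.} Let $M\in\cS$ be Hermitian with zero diagonal, and
put $W=P_RM$. We claim that $M^2\equiv0$.

Suppose that $R=R^T$, and write $M=W+U$. Equation~\eqref{eq:alpha} with
$B=aW+U$ gives $W\bullet U\equiv0$ and $U^2\equiv0$. Equation~\eqref{eq:ww}
gives $W^2\equiv0$. The claim follows.

Suppose that $R\ne R^T$, and write $M=W+W^*+U$. Equation~\eqref{eq:alpha} with
$B=aW+bW^*+U$ reads
\[
\bigl((a+b)(W+W^*)+2U\bigr)\bullet(bW^*+U)\equiv0 .
\]
The coefficients of $1$, $a$, and $ab$ give
\[
U^2\equiv0,\qquad (W+W^*)\bullet U\equiv0,\qquad (W+W^*)\bullet W^*\equiv0 .
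\]
With \eqref{eq:ww}, the last relation yields $(W^*)^2\equiv0$. Next take
$B=aW+bW^*$ in \eqref{eq:beta}. Here $P_ZB=aW+\eta bW^*$ with
$\eta\in\{0,1\}$, because $Z$ splits $\cS$. The coefficient of $ab$ gives
\[
2\,W\bullet W^*-(W+W^*)\bullet(W+\eta W^*)\equiv0 ,
\]
and hence $W^2\equiv0$. Adding the pieces proves the claim.

Lemma~\ref{lem:expand}(a) with $Z=\Delta$ and $B=M$ shows that
$P_\Delta M^2\in\cS$. Thus $M^2\in\cS$. By Lemma~\ref{lem:cells}(iv) the same
holds without the restriction on the diagonal. By polarization, the Hermitian
members of $\cS$ are closed under $\bullet$. This settles case (H). It also
settles case (L) with $\F=\C$, where these members span $\cS$ over $\C$.

\emph{Real skew-symmetric matrices.} It remains to treat (L) with $\F=\R$. Let
$K\in\cS$ be skew-symmetric, and let $M\in\cS$ be symmetric with zero diagonal.
By Lemma~\ref{lem:cells}(iv) and polarization, it suffices to show that
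$M\bullet K$ and $K^2$ lie in $\cS$.

Subtracting \eqref{eq:alpha} for $B=M$ from \eqref{eq:alpha} for $B=M+K$ gives
\begin{equation}\label{eq:mk}
M\bullet(K-P_RK)\equiv0 .
\end{equation}
Now $P_RK$ is a multiple of $W=P_RE$. If $R=R^T$, it is zero. If $R\ne R^T$,
then \eqref{eq:mk} applied to $W-W^T$ gives $M\bullet W^T\equiv0$. We already
know that $M\bullet(W+W^T)\in\cS$, so $M\bullet W\equiv0$. In both cases
$M\bullet K\equiv0$. This holds for every off-diagonal cell, and $M\bullet K$
has zero diagonal, so $M\bullet K\in\cS$.

Finally, \eqref{eq:beta} with $B=K$ gives $K^2\equiv0$. The matrix $|K|$ of
entry-wise moduli is symmetric, and it lies in $\cS$ by
Lemma~\ref{lem:cells}(i). Hence $P_\Delta(K^2)=-P_\Delta(|K|^2)\in\cS$, and so
$K^2\in\cS$.
\end{proof}

\subsection{Real symmetric subspaces with forced zeros}

If $\cS$ is not dense, products are constrained only on $\Omega$, and a
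second-order expansion is no longer enough. We use a dimension count instead.

\begin{lemma}\label{lem:zeros}
Assume {\rm(H)}, and assume that $\cS$ consists of real matrices. Then
$P_\Omega(A^k\bullet Y)\in\cS$ for all $A,Y\in\cS$ and $k\ge0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells}, each $P_R\cS$ is spanned by one matrix $W_R$ with
entries $\pm1$ on $R$. So $\dim\cS$ is the number of cells. Every row and
column meets at least two cells. Since $p=\infty$, perturbing
$\sum_{R'\ne R}W_{R'}$ shows that $\Omega\setminus R$ is admissible for each
cell $R$.

Let $A\in\cS$ be nonsingular with support $\Omega$, and put
\[
Y_R=X(A,\Omega\setminus R)-A\in\cS .
\]
Then $Y_R\ne0$, because $P_RY_R=-P_RA$. By \eqref{eq:normal},
$P_\Omega H_AY_R$ is supported on $R$. It is non-zero, because its inner product
with $Y_R$ is positive. These images have disjoint supports, so the $Y_R$ are
linearly independent and form a basis of $\cS$. Consequently
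\begin{equation}\label{eq:line}
P_RH_A\cS\ \text{ is a line, for every cell } R .
\end{equation}

We now identify this line. Let $A\in\cS$ have support $\Omega$. For large $t$,
\eqref{eq:line} applies to $A_t=A+tI$. Put $w(t)=P_RA_t^{-1}$. Then
\[
w(t)=\tfrac12P_RH_{A_t}A_t,\qquad
w'(t)=-P_RA_t^{-2}=-\tfrac12P_RH_{A_t}I ,
\]
so both lie on the line $P_RH_{A_t}\cS$. As $t\to\infty$, we have
$t\,w(t)\to P_RI$ if $R$ is diagonal, and $t^2w(t)\to-P_RA$ otherwise. Both
limits are non-zero multiples of $W_R$. For large $t$, therefore, $w(t)\ne0$ and
$w'(t)$ is a multiple of $w(t)$. The direction of $w(t)$ is then constant, and
it must be the limiting one. Thus $P_RH_{A_t}\cS=\R\,W_R$ for all large $t$.

For $Y\in\cS$ we conclude that
\[
P_\Omega H_{A_t}Y
=\sum_{k\ge0}(-1)^k(k+1)\,t^{-k-2}\,P_\Omega(A^k\bullet Y)\in\cS
\]
for all large $t$. So each coefficient lies in $\cS$. Every member of $\cS$ is a
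limit of members with support $\Omega$, and the result follows by continuity.
\end{proof}

\section{Classification of the preserved subspaces}
\label{sec:class}

\subsection{Subspaces containing the identity and the all-ones matrix}

\begin{definition}
Let $\F$ be $\R$ or $\C$. An $\F$-linear subspace of $\F^{n\times n}$ is a
\emph{coherent Jordan algebra} if it contains $I$ and $E$ and is closed under
$Y\mapsto Y^*$, $\circ$, and $\bullet$.
\end{definition}

An $\F$-linear subspace closed under $\circ$ has a basis of zero-one matrices
with disjoint supports~\cite[Proposition 1.2]{MRK}. Our definition therefore
agrees with that of~\cite{MRK}, which uses the transpose.

\begin{theorem}\label{thm:main}
Let $\F$ be $\R$ or $\C$, and let $\cS$ be an $\F$-linear subspace of
$\F^{n\times n}$ that contains $I$ and $E$. The following are equivalent.
\begin{enumerate}[(a)]
\item For some $p\in(0,\infty]$ and some $q\in(\frac12,1)$, we have
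$\Sp(A)\in\cS$ for every nonsingular $A\in\cS$.
\item For all $p\in[0,\infty]$ and all $q\in[0,1]$, we have $\Sp(A)\in\cS$ for
every $A\in\cS$.
\item $\cS$ is a coherent Jordan algebra.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $n=1$ and the implication from (b) to (a) are immediate.

Assume (a). By Lemma~\ref{lem:cells}, $\cS$ is spanned by zero-one matrices with
disjoint supports, so it is closed under $\circ$. Lemma~\ref{lem:jordan}
supplies the rest of (c).

Assume (c). The identity
\[
2AYA=A\bullet(A\bullet Y)-A^2\bullet Y
\]
shows that $\cS$ is a Jordan triple system. Let $R_1,\dots,R_d$ be the supports
of the zero-one basis matrices, and define $r_i,c_j$ as in
Lemma~\ref{lem:count}. For $y\in\R^d$ put $Y=\sum_sy_sP_{R_s}E$. Then
$YEY\in\cS$, and
\[
(YEY)_{ij}=(r_i^Ty)(c_j^Ty).
\]
This product of two linear forms is thus the same polynomial in $y$ for all
$(i,j)$ in a given $R_s$. By unique factorization it determines the two forms up
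to order and scaling. The scaling is fixed, because the coefficients of each
form sum to $n$. Hence $\{r_i,c_j\}$ is constant on $R_s$. By
Lemma~\ref{lem:count}, $\cZ(A)$ splits $\cS$ for all $A\in\cS$ and all $p,q$.
Theorem~\ref{thm:triple} now gives (b).
\end{proof}

\subsection{Hermitian subspaces with signs or forced zeros}

\begin{theorem}\label{thm:signed}
Let $\cS$ be a subspace of Hermitian matrices that contains $I$, and suppose
that every row contains an off-diagonal position of its support $\Omega$.
Suppose also that $\cS$ is dense or consists of real matrices. The following
are equivalent.
\begin{enumerate}[(a)]
\item For $p=\infty$ and some $q\in(\frac12,1)$, we have $\Sp(A)\in\cS$ for
every nonsingular $A\in\cS$.
\item For all $p\in[0,\infty]$ and all $q\in[0,1]$, we have $\Sp(A)\in\cS$ for
every $A\in\cS$.
\item For all $A,Y\in\cS$ and $k\ge1$,
\[
A\circ\overline{A}\circ A\in\cS
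\qquad\text{and}\qquad
P_\Omega(A^kY+YA^k)\in\cS .
\]
\end{enumerate}
If $\cS$ is dense, the second condition in {\rm(c)} is equivalent to
$A^2\in\cS$ for all $A\in\cS$.
\end{theorem}
\begin{proof}
Closure under squares implies closure under $\bullet$, and hence under all
powers. This proves the last statement. It is clear that (b) implies (a).

Assume (a). By Lemma~\ref{lem:cells}, $A$ has constant modulus on each cell, so
$A\circ\overline A\circ A$ is a real combination of the matrices $P_RA$. The
second condition in (c) follows from Lemma~\ref{lem:jordan} or
Lemma~\ref{lem:zeros}.

Assume (c). Call two positions $e,e'\in\Omega$ equivalent if $|Y_e|=|Y_{e'}|$
for all $Y\in\cS$. The classes are invariant under transposition, and each is
diagonal or off-diagonal because $I\in\cS$. We first show that they split $\cS$,
by a form of the Schur--Wielandt principle~\cite[Proposition 1.7]{MRK}. Outside
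the zero set of a non-zero polynomial, $Y\in\cS$ has distinct non-zero moduli on
distinct classes. Scale such a $Y$ to have largest modulus one, and iterate
$Y\mapsto Y\circ\overline Y\circ Y$. The limit lies in $\cS$ and is the part of
$Y$ on the class of largest modulus. Subtracting it and repeating gives
$P_RY\in\cS$ for every class $R$. By continuity this holds for all $Y\in\cS$.

Let $R$ be an off-diagonal class, and let $W\in P_R\cS$ have modulus one on $R$.
The $i$th diagonal entry of $P_\Omega(W^2)\in\cS$ counts the positions of $R$ in
row $i$. So, in the notation of Lemma~\ref{lem:count}, the vector $r_i=c_i$
depends only on the class of $(i,i)$.

For a diagonal class $C$, the matrix $(P_CI)\bullet W$ is supported on $\Omega$
and thus lies in $\cS$. Its modulus at $(i,j)\in R$ is the number of the two
positions $(i,i)$, $(j,j)$ that lie in $C$. Hence the unordered pair of classes
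of these two positions is constant on $R$. It follows that $\{r_i,c_j\}$ is
constant on every class.

By Lemma~\ref{lem:count}, $Z=\cZ(A)\subseteq\Omega$ splits $\cS$. Since
$(AA^*)^k=(A^*A)^k=A^{2k}$, condition (c) gives \eqref{eq:powers}, and
Lemma~\ref{lem:invariance} gives (b).
\end{proof}

\begin{remark}\label{rem:isolated}
For real symmetric $\cS\ni I$, the assumption on the rows can be removed. Let
$\Delta_0$ consist of the diagonal positions in the rows that violate it. Then
$\cS$ is preserved if and only if $\Delta_0$ splits $\cS$ and the block $\cS_1$
on the remaining indices satisfies (c).

Indeed, if $\cS$ is preserved, then perturbing a member with support
$\Omega\setminus\Delta$ gives an admissible $Z$ with $Z\cap\Delta=\Delta_0$. So
$\Delta_0$ splits $\cS$, as in the proof of Lemma~\ref{lem:cells}(ii). Once it
splits, the problem decouples into two blocks, and the block on $\Delta_0$ is
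returned unchanged. Inputs of the form $I\oplus A_1$ show that $\cS_1$ satisfies
(a), and hence (c). For the converse, a singular block on $\Delta_0$ affects the
other block only through the common value of $N$, and the proof of
Lemma~\ref{lem:count} holds for any such value.
\end{remark}

\begin{remark}\label{rem:transform}
The method commutes with multiplication on either side by complex permutation
matrices~\cite[Theorem 5.5]{J1}. Both theorems therefore extend to subspaces
that satisfy their hypotheses after such a multiplication.
\end{remark}

\section{Examples}
\label{sec:examples}

We first give preserved subspaces that do not come from a symmetry.

\begin{corollary}\label{cor:graphs}
Let $W$ be the adjacency matrix of a simple graph without isolated vertices.
\begin{enumerate}[(i)]
\item The real span of $I$, $W$, and $E$ is preserved if and only if the graph
is strongly regular or complete.
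\item The real span of $I$ and $W$ is preserved if and only if every power $W^k$
is constant on the diagonal and constant on the edges.
\end{enumerate}
\end{corollary}
\begin{proof}
The first space is closed under transposition and $\circ$. It is closed under
$\bullet$ exactly when it contains $W^2$, since this also forces the graph to be
regular. So (i) follows from Theorem~\ref{thm:main}. Part (ii) is
Theorem~\ref{thm:signed}(c) for the second space.
\end{proof}

For connected graphs, the condition in (ii) is known as
$1$-walk-regularity~\cite{DFG}.

\begin{example}
There are arbitrarily large strongly regular graphs with no non-trivial
automorphism. Block graphs of almost all large Steiner triple systems are of
this kind~\cite{Babai,Cameron}. Let $W$ be the adjacency matrix of such a graph,
and suppose that a map \eqref{eq:f} fixes $I$, $E$, and $W$. Fixing $I$ gives
$f(Y)=Q_1Y^{op}Q_1^*$. Fixing $E$ allows us to take $Q_1$ to be an ordinary
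permutation matrix. Fixing $W$ then gives $Q_1=I$.

So every intersection of fixed spaces that contains $\spn(I,W,E)$ contains all
real symmetric matrices, and has dimension at least $n(n+1)/2$.
Corollary~\ref{cor:graphs} confines the output to a space of dimension three.
The proper Jordan schemes of~\cite{MRK} give further preserved subspaces, which
are not even the symmetric parts of coherent associative algebras.
\end{example}

Theorem~\ref{thm:main} also shows how much of a given structure can survive.
Among $\F$-linear subspaces, the smallest preserved one that contains $I$, $E$,
and a given set of matrices is the Jordan closure of that set, in the sense
of~\cite[Section 1.3]{MRK}. For Toeplitz matrices this closure is easy to find.
Write $i'=n+1-i$.

\begin{corollary}
Let $p\in(0,\infty]$ and $q\in(\frac12,1)$. The smallest $\F$-linear subspace
of $\F^{n\times n}$ that contains all Toeplitz matrices and is preserved at
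$(p,q)$ is $\{A:A_{ij}=A_{j'i'}\text{ for all }i,j\}$. In particular, for
$n\ge3$ neither the Toeplitz nor the Hankel matrices are preserved at $(p,q)$.
\end{corollary}
\begin{proof}
The stated space is a coherent Jordan algebra containing the Toeplitz matrices,
so it is preserved. Conversely, let $\cS$ be such a preserved subspace. It is a
coherent Jordan algebra by Theorem~\ref{thm:main}. For $0\le k<n$, let $T_k$
have ones where $j-i=k$ and zeros elsewhere. The $(i,j)$ entry of
$T_k\bullet E\in\cS$ counts how many of the two numbers $i$, $j'$ are at most
$n-k$. These counts determine the unordered pair $\{i,j'\}$. So the cell of
$(i,j)$ lies in $\{(i,j),(j',i')\}$, and $\cS$ contains the stated space. Its
dimension $n(n+1)/2$ exceeds $2n-1$ for $n\ge3$. The Hankel case follows by
reversing the columns and using Remark~\ref{rem:transform}.
\end{proof}

The last two examples concern the hypotheses of Theorem~\ref{thm:main}.

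\begin{example}
The hypothesis $I\in\cS$ is needed. The matrices with all columns equal form a
subspace containing $E$, and the null-space constraint preserves it. For
$n\ge2$ it is not closed under transposition.
\end{example}

\begin{example}
For $\F=\R$, the hypothesis $E\in\cS$ cannot be weakened to density, even if we
ask only for closure under $\bullet$. Let $\mathcal B=\spn_\R(I_3,E_3)$,
$C=E_3-2I_3$, and
$K=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Define
\[
\cS=\{I_2\otimes M+t\,K\otimes C:\ M\in\mathcal B,\ t\in\R\}
\subseteq\R^{6\times6}.
\]
This space is dense and contains $I$. It is not closed under $\bullet$, because
$(I_2\otimes E_3)\bullet(K\otimes C)=2K\otimes E_3$.

It is nevertheless preserved. All rows and columns of $A\in\cS$ have the same
multiset of moduli, so $\cZ(A)$ consists of the entries above a common
threshold. The entries of $C$ are $\pm1$, so the off-diagonal blocks are kept or
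dropped as a whole. The pattern splits the Jordan triple system
$I_2\otimes\mathcal B+K\otimes\mathcal B$, which therefore contains $\Sp(A)$ by
Theorem~\ref{thm:triple}. Moreover,
\[
AA^*=A^*A=I_2\otimes(M^2+t^2C^2),
\]
so the misfit and the constraints decouple over the four $3\times3$ blocks. The
off-diagonal blocks of $\Sp(A)$ thus equal those of $A$ if they are kept, and
vanish otherwise. Hence $\Sp(A)\in\cS$.
\end{example}

\end{document}
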